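# On the worst-case quality of alternating methods for rank one approximation of tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how close randomly started alternating least squares (ALS) and alternating singular value decomposition (ASVD) come to the spectral norm of a real $d$-mode tensor in the worst case. We assume $d\ge3$ and a uniformly distributed start. All ratios are up to factors that depend on $d$ and on a fixed confidence level.

On every $n\times\dots\times n$ tensor, ALS attains the ratio $n^{-(d-2)/2}$ in $O(\log\log n)$ steps. No sequence of exact one-mode or two-mode maximizations has a better worst-case ratio. For rectangular tensors, with the longest modes updated first, we find the ratios of ALS and ASVD and show that they can differ polynomially. In the format $n\times n\times2$ the ratio is constant for ASVD, $n^{-(3-\sqrt5)/4}$ for ALS, and at most $n^{-1/4}$ for the greedy modification of ALS. Finally, for cubical tensors and budgets $k$ up to a threshold of order $\log\log n$, we show that $k$ steps of ALS are optimal among all methods that use $k$ tensor–vector contractions.

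## 1 Introduction

Let $\mathcal T\in\mathbb R^{m_1\times\dots\times m_d}$, where $d\ge3$ and all $m_j\ge2$. We write $[d]=\{1,\dots,d\}$ and denote contraction by $\times$. For unit vectors $x_j\in\mathbb R^{m_j}$ put
$$f(x_1,\dots,x_d)=\langle\mathcal T,x_1\otimes\dots\otimes x_d\rangle .$$
The maximum of $f$ is the spectral norm $\sigma_1(\mathcal T)$, and a maximizer gives a best rank one approximation.

A *1-step* maximizes $f$ over one vector, by normalizing $\mathcal T\times(\otimes_{j\ne i}x_j)$. A *2-step* maximizes $f$ over two vectors, by taking a leading singular pair of a matrix slice. ALS performs 1-steps in the cyclic order $1,\dots,d$.

Friedland, Mehrmann, Pajarola and Suter [4] introduced ASVD, which performs 2-steps in a prescribed order. They also introduced the modified methods MALS and MASVD, which compare the available 1-steps, respectively 2-steps, and take the best one. They proved that accumulation points of the modified methods are semi-maximal, and that a single 2-step gains at least as much as a corresponding 1-step. Their experiments did not settle whether ASVD is better than ALS. They left open the analysis of ASVD with a truncated inner Lanczos iteration.

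Semi-maximality gives no lower bound for $f/\sigma_1(\mathcal T)$. We therefore ask what fraction of $\sigma_1(\mathcal T)$ these methods reach from a random start on the worst tensor. For $d=3$ and an unlimited number of steps we obtain the following orders of magnitude.

| method | $n\times n\times n$ | $n\times n\times 2$ |
|---|---|---|
| ALS (best cyclic order) | $n^{-1/2}$ | $n^{-(3-\sqrt5)/4}\approx n^{-0.191}$ |
| ASVD (long modes first), MASVD | $n^{-1/2}$ | $1$ |
| MALS | at most $n^{-1/2}$ | at most $n^{-1/4}$ |

Thus 2-steps bring only a constant factor in the cubical format, but a power of $n$ in an unbalanced one. The greedy modification of ALS can lose a power of $n$.

We also find the ratio of ALS after each finite number of steps. For $n\times n\times n$ tensors the successive ratios are
$$n^{-1},\quad n^{-3/4},\quad n^{-5/8},\quad n^{-4/7},\quad n^{-13/24},\ \dots$$
The exponents are $D/(2D-2)$, where $D=2,3,5,8,13,\dots$ runs through the Fibonacci numbers. As long as $8^{D-1}\le n$, no method with the same number of contractions has a better ratio. This includes every inner–outer Lanczos scheme.

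Much is known about convergence of ALS, see [15] and its references, and [8] for rates. Those results do not compare the limit with $\sigma_1(\mathcal T)$. Global guarantees for power iterations are known for matrices [10] and for special tensors, such as orthogonally decomposable [17], random low rank [12] and spiked Gaussian ones [11, 16]. In particular, the threshold corresponding to $n^{-(d-2)/2}$ and a running time of order $\log\log n$ occur for the spiked model in [16].

For arbitrary tensors, the ratios $n^{-(d-2)/2}$ and $(\log n/n)^{(d-2)/2}$ are attained by specially designed algorithms [7, 14, 6, 5]. These rest on singular value computations, and the positive half of Theorem 6 is their sampling argument. We show that plain ALS attains the first ratio, and ALS with polynomially many restarts the second. We are not aware of an earlier guarantee of this kind for ALS on arbitrary tensors, or of the matching examples.

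The guarantee comes from viewing unnormalized ALS as the iteration of a polynomial map, a Gauss–Seidel version of the map in [4, Lemma 2]. We use its growth rate, an idea borrowed from the Green function of complex dynamics [9]. Query lower bounds from spiked Gaussian models were developed for matrices in [13]. Contraction queries for recovering a planted vector are studied in [18].

The paper is organized as follows. Section 2 fixes the notion of ratio and prepares the tools. Section 3 treats ALS. Section 4 treats ASVD, the modified methods and restarts. Section 5 contains the lower bound for arbitrary contraction methods, and Section 6 the conclusions. The Appendix proves a lemma on adaptive Gaussian measurements.

## 2 Basic facts on ratios, random polynomials and direct sums

A *random start* consists of independent, uniformly distributed unit vectors. The *value* of a run is $f$ at its last point. For an infinite run it is the limit of the nondecreasing sequence of values.

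We say that a method has *ratio at least of order $r$* if for every $\delta\in(0,1)$ there is $c>0$ such that
$$\mathbb P\big(\text{value}\ge c\,r\,\sigma_1(\mathcal T)\big)\ge1-\delta\quad\text{for every }\mathcal T .$$
It has *ratio at most of order $r$* if for every $\delta\in(0,1)$ there is $C$ such that
$$\mathbb P\big(\text{value}\le C\,r\,\sigma_1(\mathcal T)\big)\ge1-\delta\quad\text{for some }\mathcal T\neq0 .$$
If both hold, it has *ratio of order $r$*.

Throughout, constants depend only on $d$ and $\delta$. They do not depend on the dimensions, the number of steps or the number of starts. The second property is trivial when $r$ is bounded below by such a constant.

We use three standard estimates.

* **(F1)** A tensor $\mathcal G$ with independent standard normal entries satisfies $\mathbb E\,\sigma_1(\mathcal G)\le\sum_j\sqrt{m_j}$, by the Sudakov–Fernique inequality.
* **(F2)** The first coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $u$ in modulus with probability at most $2e^{-mu^2/2}$.
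* **(F3)** $\mathbb P(\chi^2_\nu\le\eta\nu)\le(e\eta)^{\nu/2}$ for $0<\eta<1$.

The ratios of ALS are described by two recurrences. For $2-d\le\ell\le0$ put $D_\ell=1$ and $M_\ell=m_{\ell+d}$. For $\ell\ge1$ put
$$D_\ell=\sum_{q=1}^{d-1}D_{\ell-q},\qquad M_\ell=\prod_{q=1}^{d-1}M_{\ell-q}.$$
Define
$$E_\ell=\frac{D_\ell-1}{d-2},\qquad r_k=M_k^{-1/(2E_k)}\quad(k\ge1).$$
For $\ell\geq1$ we have
$$E_\ell=1+\sum_{q=1}^{d-1}E_{\ell-q},\qquad d-2<D_\ell/E_\ell\le d-1 .$$
Moreover $\log D_k$ is of order $k$. If all $m_j=n$, then
$$r_k=n^{-\frac{d-2}{2}\cdot\frac{D_k}{D_k-1}}.\tag{2.1}$$

**Lemma 1.** *The sequence $r_k$ is nondecreasing. Let $\phi>1$ solve $\phi^{-1}+\dots+\phi^{1-d}=1$. Let $w_2,\dots,w_d$ have sum $1$, with $w_j$ proportional to $1-\phi^{1-j}$. Then*
$$r_\infty:=\lim_k r_k=\prod_{j=2}^d m_j^{-(d-2)w_j/2}.$$
*For $d=3$ this is $m_2^{-(3-\sqrt5)/4}\,m_3^{-(\sqrt5-1)/4}$.*

**Proof.** Put $L_\ell=\log M_\ell$ and $\kappa_k=L_k/E_k$. For $k\ge1$,
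$$L_{k+1}=2L_k-L_{k-d+1},\qquad E_{k+1}=2E_k-E_{k-d+1}.$$
Suppose that $L_\ell\ge\kappa_kE_\ell$ for all $\ell\le k$, as is the case for $k=1$. Then $L_{k+1}\le\kappa_kE_{k+1}$, so $\kappa_{k+1}\le\kappa_k$ and the supposition holds for $k+1$. This proves monotonicity. Since $D_k/E_k\to d-2$, the quotient $L_k/D_k$ converges.

Put $c_j=\phi^{-1}+\dots+\phi^{1-j}$ and $c_1=0$. Then $c_d=1$ and $c_{j-1}+c_d=\phi c_j$. Hence the sums $\sum_{j=2}^dc_jL_{k-d+j}$ and $\sum_{j=2}^dc_jD_{k-d+j}$ are both multiplied by $\phi$ when $k\geq0$ increases by one. Their quotient is therefore constant, and it equals $\lim L_k/D_k$. At $k=0$ it is $\sum_jw_j\log m_j$. ∎

The next lemma is an elementary small-value estimate in the tradition of Cartan's lemma; compare [3]. It loses only a constant factor per degree, whatever the dimensions.

**Lemma 2.** *Let $P(g_1,\dots,g_s)$ be a real polynomial, homogeneous of degree $p_j$ in the vector $g_j$, and let $p=\sum p_j\ge1$. Let $a_1,\dots,a_s$ be unit vectors with $P(a)\ne0$. Let $g_j=\xi_ja_j+h_j$, where all $\xi_j,h_j$ are independent and each $\xi_j$ has a density bounded by $1/(2t)$. Then, for $\varepsilon>0$,*
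$$\mathbb P\big(|P(g)|\le(\varepsilon t)^p|P(a)|\big)\le2\sqrt\varepsilon .$$

**Proof.** For $\zeta\in\mathbb C$ and $0\le\gamma<1$ we have
$$\mathbb E|\xi_j-\zeta|^{-\gamma}\le\frac1{2t}\int_{-t}^t|u|^{-\gamma}du=\frac{t^{-\gamma}}{1-\gamma}.$$
Fix everything except $\xi_1$. The coefficient of $\xi_1^{p_1}$ in $P(g)$ is $P(a_1,g_2,\dots,g_s)$. If it is nonzero, factor the polynomial over $\mathbb C$ and apply Hölder's inequality to the $p_1$ factors. With $\gamma_j=p_j/(2p)$ this gives
$$\mathbb E_{\xi_1}|P(g)|^{-1/(2p)}\le\frac{t^{-\gamma_1}}{1-\gamma_1}\,|P(a_1,g_2,\dots,g_s)|^{-1/(2p)}.$$
The inequality is trivial if the coefficient vanishes or if $p_1=0$.

Repeat this for $\xi_2,\dots,\xi_s$. Since $\sum\gamma_j=1/2$, we have $\prod(1-\gamma_j)\ge1/2$. Therefore
$$\mathbb E|P(g)|^{-1/(2p)}\le2t^{-1/2}|P(a)|^{-1/(2p)}.$$
Markov's inequality finishes the proof. ∎

Let $e_1,e_2,\dots$ denote the coordinate vectors. The examples in Sections 3 and 4 have the form
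$$\mathcal T=\sigma\,e_1\otimes\dots\otimes e_1+\mathcal B,\qquad\sigma>0,\quad\sigma_1(\mathcal B)\le1,\tag{2.2}$$
where an entry of $\mathcal B$ is zero whenever one of its indices equals $1$. Clearly $\sigma_1(\mathcal T)\ge\sigma$.

Let $\alpha_j$ be the modulus of the first coordinate of $x_j$, and let $x_j'$ consist of the remaining coordinates. A 1-step in mode $i$ that produces the value $f^+>0$ satisfies
$$\alpha_i^+=\frac{\sigma}{f^+}\prod_{j\ne i}\alpha_j,\qquad f^+\le1+\sigma\prod_{j\ne i}\alpha_j.\tag{2.3}$$
The slice used by a 2-step in modes $i,j$ is block diagonal. It consists of a scalar block of modulus $\sigma\prod_{l\ne i,j}\alpha_l$ and a slice of $\mathcal B$.

**Lemma 3.** *Let $\mathcal T$ be as in (2.2). Suppose that all $\alpha_j\le\tau\le1$ and that $\sigma\tau^{d-2}\le c\le1$. If the next step produces a value greater than $c$, then no continuation by 1-steps and 2-steps produces a value greater than $2$.*

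**Proof.** All later values exceed $c$. A 1-step gives $\alpha_i^+\le\sigma\tau^{d-1}/c\le\tau$. In a 2-step the scalar block has modulus at most $c$, which is less than the leading singular value. So both new first coordinates vanish. Thus the bounds $\alpha_j\le\tau$ persist, and $f\le\sigma\tau^d+1\le2$. ∎

**Lemma 4.** *Let $m_1=\max_jm_j$ and $\delta\in(0,1)$. There are constants $0<c_0\le1\le C_0$ and a tensor $\mathcal B$ as in (2.2) such that, with probability at least $1-\delta$, a random start satisfies*
$$\alpha_i\le C_0/\sqrt{m_i},\qquad\|\mathcal B\times(\otimes_{j\ne i}x_j)\|\ge c_0\sqrt{m_i/m_1}\qquad(i\in[d]).\tag{2.4}$$

**Proof.** Let the admissible entries of $\mathcal B$ be independent normal variables with mean zero and variance $1/(K^2m_1)$. By (F1), $\sigma_1(\mathcal B)\le1$ with probability at least $1-d/K$. Given the start, the norm in (2.4) is distributed as
$$\frac{\chi_{m_i-1}}{K\sqrt{m_1}}\prod_{j\neq i}\|x_j'\| .$$
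The variables $\|x'_j\|$ are bounded below in probability, uniformly in $m_j\ge2$. By (F2) and (F3), we can choose $K$, $c_0$ and $C_0$ so that all the requirements hold with joint probability at least $1-\delta$. Fubini's theorem yields a fixed $\mathcal B$. ∎

## 3 The ratio of the ALS method

We count 1-steps, so that a sweep consists of $d$ steps.

**Theorem 5.** *Let $1\le k\le\infty$. In every format, $k$ steps of ALS from a random start have ratio at least of order $r_k$. If $m_1=\max_jm_j$, they have ratio of order $r_k$.*

**Proof.** We first prove the guarantee. Let $\mathcal T\neq 0$ and $k<\infty$. Write $f_\ell$ for the value after step $\ell$, and let $i(\ell)\in[d]$ be congruent to $\ell$ modulo $d$. For arbitrary vectors $g_2,\dots,g_d$ define
$$v_\ell=g_{\ell+d}\quad(2-d\le\ell\le0),\qquad v_\ell=\mathcal T\times(\otimes_{q=1}^{d-1}v_{\ell-q})\quad(\ell\ge1),$$
where $v_\ell$ is placed in mode $i(\ell)$. By induction, $v_k$ is a polynomial that is homogeneous of some degree $p_j$ in each $g_j$, and
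$$\sum_jp_j=D_k,\qquad\prod_jm_j^{p_j}=M_k .$$

Let $(a_1,\dots,a_d)$ maximize $f$. Then $\mathcal T\times(\otimes_{j\ne i}a_j)=\sigma_1(\mathcal T)a_i$ for each $i$. Hence $v_\ell(a)=\sigma_1(\mathcal T)^{E_\ell}a_{i(\ell)}$. So the scalar polynomial $P=\langle v_k,a_{i(k)}\rangle$ satisfies
$$P(a)=\sigma_1(\mathcal T)^{E_k}.\tag{3.1}$$

Now evaluate the recursion at unit vectors $x_2,\dots,x_d$. If $v_1\ne0$, then $v_\ell$ is a positive multiple of the vector computed by ALS in step $\ell$, and
$$\|v_\ell\|=f_\ell\prod_{q=1}^{d-1}\|v_{\ell-q}\| .$$
Since $f_\ell$ is nondecreasing, induction gives $\|v_\ell\|\le f_k^{E_\ell}$ for $\ell\le k$. If $v_1=0$, then $v_k=0$. In both cases, the run started at $x_j=g_j/\|g_j\|$ satisfies
$$f_k^{E_k}\ge|P(g)|\prod_j\|g_j\|^{-p_j}.\tag{3.2}$$
Suppose that $|P(g)|>(\varepsilon t)^{D_k}P(a)$ and that $\|g_j\|\le K\sqrt{m_j}$ for all $j$. Then (3.1) and (3.2) give
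$$f_k\ge(\varepsilon t/K)^{D_k/E_k}\,r_k\,\sigma_1(\mathcal T).\tag{3.3}$$

A random start is obtained from standard Gaussian $g_j$, and Lemma 2 applies to them with $t=1$. Therefore, for $\varepsilon\le1\le K$,
$$\mathbb P\Big(f_k\ge(\varepsilon/K)^{d-1}r_k\,\sigma_1(\mathcal T)\Big)\ge1-2\sqrt\varepsilon-d/K^2 .$$
This proves the guarantee for finite $k$. For $k=\infty$, apply it to a finite $k'$ with $r_{k'}\ge r_\infty/2$.

For the converse, take (2.2) with $\mathcal B$ from Lemma 4 and
$$\sigma=c_0C_0^{1-d}/r_k .$$
Assume (2.4). Then $f_\ell\ge f_1\ge c_0$ for all $\ell\geq1$. Define
$$\beta_\ell=(\sigma/c_0)^{E_\ell}\,C_0^{D_\ell}\,M_\ell^{-1/2}.$$
For $\ell\le0$, the number $\beta_\ell$ bounds the initial $\alpha_{i(\ell)}$. For $\ell\ge1$ we have $\beta_\ell=(\sigma/c_0)\prod_{q=1}^{d-1}\beta_{\ell-q}$. By (2.3) and induction, $\alpha_{i(\ell)}\le\beta_\ell$ after step $\ell$, and $f_\ell\le1+c_0\beta_\ell$.

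For $1\le\ell\le k$, the inequality $D_\ell\le(d-1)E_\ell$ and Lemma 1 give
$$\beta_\ell\le(r_\ell/r_k)^{E_\ell}\le1 .$$
So the value is at most $2$, while $\sigma_1(\mathcal T)\ge c_0C_0^{1-d}/r_k$. ∎

By (2.1), in the cubical format ALS has ratio of order $n^{-(d-2)/2}$ as soon as $D_k-1\ge\log n$. This takes $O(\log\log n)$ steps. Further steps improve the worst-case ratio by at most a constant factor.

## 4 ASVD, the modified methods and restarts

We use only the greedy choices made in the first step of MASVD and in the first two steps of MALS. It therefore does not matter whether the later choices are unrestricted or are grouped into sweeps.

**Theorem 6.** *Let $m_1\ge\dots\ge m_d$ and $s=(m_3\cdots m_d)^{-1/2}$. From a random start, ASVD beginning with the pair $(1,2)$ and MASVD both have ratio of order $s$ after any number $1\le k\le\infty$ of steps. No rule for choosing 2-steps, adaptive or not, has ratio of larger order.*

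**Proof.** Let $a$ maximize $f$. In both methods the first value is at least $|f(a_1,a_2,x_3,\dots,x_d)|$. This is the modulus of a multilinear form in $x_3,\dots,x_d$ that takes the value $\sigma_1(\mathcal T)$ at $(a_3,\dots,a_d)$. Lemma 2 with $p=d-2$ gives the guarantee, as in the proof of (3.3).

Conversely, take (2.2) with $\mathcal B$ from Lemma 4 and $\sigma=c_0C_0^{2-d}/(2s)$. Assume (2.4), and let the first step be in modes $i<j$. The scalar block of its slice has modulus at most
$$\frac{c_0}{2}\sqrt{\frac{m_im_j}{m_1m_2}}\le\frac{c_0}{2}\sqrt{\frac{m_i}{m_1}} .$$
By (2.4), the other block has norm at least $c_0\sqrt{m_i/m_1}$. Hence $\alpha_i=\alpha_j=0$ after this step, and $f>0$.

We claim that every mode that has been updated keeps $\alpha=0$. Consider a later step. If an already updated mode lies outside its pair, the scalar block vanishes. The slice is nonzero because $f>0$, so both new first coordinates vanish. Otherwise the pair is $(i,j)$ and no other mode has been updated, so the slice is the same as in the first step. This proves the claim.

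Consequently all values are at most $1$, while $\sigma_1(\mathcal T)\ge\sigma$. ∎

For $d=3$ and $m_1\ge m_2\ge m_3$, Theorems 5 and 6 show that the ratio of ASVD exceeds the limiting ratio of ALS by a factor of order
$$(m_2/m_3)^{(3-\sqrt5)/4}.$$
In the format $n\times n\times2$, ALS cannot close this gap by changing the cyclic order or by choosing modes greedily. For cyclic orders that begin with a long mode, Theorem 5 gives the ratios $n^{-(3-\sqrt5)/4}$ and $n^{-(\sqrt5-1)/4}$. The next theorem covers the remaining cases.

**Theorem 7.** *In the format $n\times n\times2$, randomly started MALS has ratio at most of order $n^{-1/4}$, even with infinitely many steps. The same holds for ALS in either cyclic order that begins with the short mode.*

**Proof.** We may assume that $n$ is large. Write the three vectors as $x,y,z$, with subscripts now denoting coordinates. Consider the tensor of the form (2.2) given by
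$$f(x,y,z)=\sigma x_1y_1z_1+\langle x',y'\rangle z_2 .$$
For suitable constants $0<c_0\le1\le C_0$, the start satisfies
$$|x_1|,|y_1|\le\frac{C_0}{\sqrt n},\qquad\frac{c_0}{\sqrt n}\le|\langle x',y'\rangle|\le\frac{C_0}{\sqrt n},\qquad2c_0\le|z_2|\le1-3c_0$$
with probability at least $1-\delta$. Assume these inequalities, and put
$$\sigma=c_0n^{1/4}/C_0,\qquad\tau=c_0/\sigma=C_0n^{-1/4}.$$
Initially $|x_1|,|y_1|\le\tau$.

Consider MALS. A step in $x$ gives a value at least $\|y'\||z_2|>c_0$, and similarly for a step in $y$. A step in $z$ gives at most $\sigma C_0^2/n+C_0/\sqrt n<c_0$. By symmetry we may therefore assume that $x$ is updated first. Afterwards $x'$ is parallel to $y'$, and (2.3) gives
$$|x_1|\le\frac{\sigma C_0}{c_0\sqrt n}\le\tau .$$

A step in $x$ or $y$ now gives at most $\sigma\tau+|z_2|\le1-2c_0$. A step in $z$ gives at least $\|x'\|\|y'\|\ge1-\tau^2>1-2c_0$. So $z$ is updated, and afterwards $|z_1|\le\sigma\tau^2/c_0=\tau$. Lemma 3 with $c=c_0$ bounds all values by $2$.

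If ALS begins with $z$, its first value is at least $c_0/\sqrt n$. Hence after the first step
$$|z_1|\le\frac{\sigma C_0^2}{c_0\sqrt n}=\tau .$$
The second step gives a value at least $1-\tau^2>c_0$, and Lemma 3 applies again.

In both cases the value is at most $2$, while $\sigma_1(\mathcal T)\ge c_0n^{1/4}/C_0$. ∎

We return to the cubical format and allow restarts, keeping the best value found.

**Theorem 8.** *Let all $m_j=n$ and $2\le N\le e^n$. ALS with $N$ independent random starts, each run for $k$ steps with $D_k-1\ge\log n$, has ratio of order*
$$\big((\log N)/n\big)^{(d-2)/2}.$$
*No method that applies arbitrary sequences of 1-steps and 2-steps to $N$ random starts has ratio of larger order.*

**Proof.** By (2.1), $r_k\ge(en)^{-(d-2)/2}$. If $N$ is bounded by a constant, the guarantee follows from Theorem 5. Otherwise put $t^2=(\log N)/(2d)$, so that $1\le t\le\sqrt n$.

The standard normal density is at least $e^{-t^2}$ times the uniform density on $[-t,t]$. In the proof of Theorem 5, replace each component $\langle g_j,a_j\rangle$ by an independent uniform variable on $[-t,t]$. Then $\mathbb E\|g_j\|^2\le2n$. By Lemma 2 and Markov's inequality, (3.3) holds with $\varepsilon=1/64$ and $K=\sqrt{8d}$ with probability at least $1/2$.

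Under the original distribution, one start therefore gives $f_k\ge c\,t^{d-2}r_k\sigma_1(\mathcal T)$ with probability at least
$$\tfrac12e^{-(d-1)t^2}\ge\tfrac12N^{-1/2}.$$
All $N$ starts fail with probability at most $e^{-\sqrt N/2}$, which is at most $\delta$ for large $N$.

For the converse put $\tau=C_0\sqrt{(\log N)/n}$. By (F2), for large $C_0$ all first coordinates of all starts have modulus at most $\tau$, with probability at least $1-\delta/3$. We may assume $\tau\le1/2$, since otherwise the claim is trivial.

Take the Gaussian $\mathcal B$ from the proof of Lemma 4, with $K=3d/\delta$. Choose a constant $\eta$ such that $de^n(e\eta)^{(n-1)/2}\le\delta/3$ for all $n\ge2$. By (F3), there is then a constant $c_0\le1$ such that
$$\|\mathcal B\times(\otimes_{j\ne i}x_j)\|\ge c_0$$
for every mode and every start. This holds together with the bounds on the first coordinates and with $\sigma_1(\mathcal B)\le1$, with joint probability at least $1-\delta$.

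Fix $\mathcal B$ by Fubini's theorem and take $\sigma=c_0/(2\tau^{d-2})$ in (2.2). Every possible first step gives a value at least $c_0$. Lemma 3 with $c=c_0/2$ bounds all values by $2$. ∎

## 5 Inner–outer iterations and general contraction methods

A *$k$-contraction method* is a possibly randomized algorithm that accesses $\mathcal T$ through $k$ adaptive queries and then returns $d$ unit vectors. In a query it chooses a mode $i$ and vectors $x_j$ for $j\ne i$, and receives $\mathcal T\times(\otimes_{j\ne i}x_j)$. Its other computations are unrestricted.

An ALS step is one query. So is each matrix–vector product in an inner Lanczos iteration for ASVD.

**Theorem 9.** *Let all $m_j=n$ and $k\ge1$.*

1. *If $8^{D_k-1}\le n$, every $k$-contraction method has ratio at most of order $r_k$.*
2. *For every $k$, every $k$-contraction method has ratio at most of order $(k/n)^{(d-2)/2}$.*

**Proof.** We use the spiked tensor of [11],
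$$\mathcal T=\lambda\,u_1\otimes\dots\otimes u_d+\mathcal G,$$
where $Z=(u_1,\dots,u_d,\mathcal G)$ is a standard Gaussian vector in $\mathcal H=(\mathbb R^n)^d\oplus(\mathbb R^n)^{\otimes d}$. The number $\lambda$ is chosen below. Condition on the internal randomness of the method. We write $P_V$ for the orthogonal projection onto $V$.

*A stronger oracle.* The queries form rounds $1,\dots,k$, and the output forms round $k+1$. Let $V_j(t)$ be the span of all vectors submitted in mode $j$ up to and including round $t$. Thus $\dim V_j(t)\le t$.

In each round we first disclose all $P_{V_j}u_j$, together with the projection of $\mathcal G$ onto $\otimes_jV_j$. If the round is a query with free mode $i$, we then disclose
$$\langle\mathcal T,x\otimes Y\rangle\qquad\text{for all }x\in\mathbb R^n,\ Y\in\otimes_{j\ne i}V_j ,$$
where $x$ is placed in mode $i$. This determines the answer to the query.

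The last expression equals $\langle Z,h_i(x,Y)\rangle$. Here $h_i(x,Y)\in\mathcal H$ has tensor component $x\otimes Y$, has $i$-th vector component $\lambda\langle\otimes_{j\ne i}u_j,Y\rangle x$, and has all other components zero. The coefficient of $x$ is known from the first disclosure.

Thus the information at every stage is $P_SZ$, where $S$ runs through an increasing sequence of subspaces, each determined by the earlier disclosures. Let $\Pi_j$ be the orthogonal projection onto the $j$-th vector component of $\mathcal H$, and put
$$\mu_j=\Pi_jP_SZ,\qquad I_j=\operatorname{tr}(\Pi_jP_S).$$
The space $S$ contains the copy of $V_j$ in that component. Therefore
$$\|P_{V_j}u_j\|\le\|\mu_j\|.\tag{5.1}$$

*A bound for $I_i$.* Consider the stage just after the first disclosure of round $t$. Let $t_i$ be the last round before $t$ with free mode $i$, and put $t_i=-\infty$ if there is none. If $t_i$ is finite, let
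$$W_i=\otimes_{j\ne i}V_j(t_i),\qquad U_i=\otimes_{j\ne i}P_{V_j(t_i)}u_j,$$
$$\mathcal A_i=\operatorname{span}\{h_i(x,Y):x\perp V_i(t),\ Y\in W_i\}.$$
Otherwise let $U_i=0$ and $\mathcal A_i=\{0\}$.

Then $S$ is the orthogonal sum of the copies of the $V_j(t)$, the space $\otimes_jV_j(t)$, and the spaces $\mathcal A_i$. Indeed, earlier queries with free mode $i$ involve subspaces of $W_i$. For $x\in V_i(t)$, the vector $h_i(x,Y)$ already lies in the sum of the spaces of the first two kinds. Orthogonality follows from $x\perp V_i(t)$ and $V_j(t_i)\subset V_j(t)$.

If $U_i\neq0$, choose an orthonormal basis of $V_i(t)^\perp$ and an orthonormal basis of $W_i$ whose first element is parallel to $U_i$. The resulting vectors $h_i(x,Y)$ are orthogonal. At most $n$ of them have a nonzero vector component, and each of these contributes $\lambda^2\|U_i\|^2/(1+\lambda^2\|U_i\|^2)$ to $I_i$. If $U_i=0$, the space $\mathcal A_i$ contributes nothing. Hence
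$$I_i\le t+n\lambda^2\|U_i\|^2.\tag{5.2}$$

*The induction.* Let $b_\ell>0$ and $K_\ell\ge1$ be nondecreasing sequences for $1-d\le\ell\le k$, and put $H_\ell=K_\ell b_\ell$. Suppose that
$$b_\ell\ge2\min(\ell+d,k+1)\quad\text{for all }\ell,\qquad b_\ell\ge2n\lambda^2\prod_{q=1}^{d-1}H_{\ell-q}\quad\text{for }\ell\ge1.\tag{5.3}$$
Let $\Omega$ be the event that, at all stages and for all $j$ and $\ell$,
$$I_j\le b_\ell\ \Longrightarrow\ \|\mu_j\|^2\le H_\ell .$$
By Lemma 10 in the Appendix, $\Omega$ fails with probability at most $d\sum K_\ell^{-1}$, where the sum is over the distinct pairs $(b_\ell,K_\ell)$.

We claim that on $\Omega$, in every round $t$,
$$\|P_{V_j(t)}u_j\|^2\le H_{\ell_j},\qquad\text{where }\ell_j=\max(t_j,t-d).\tag{5.4}$$
The finite $t_j$ are distinct and smaller than $t$. So the $q$-th largest of $\ell_1,\dots,\ell_d$ is at most $t-q$.

Assume (5.4) for all earlier rounds. If $t_j$ is finite, apply (5.4) and the preceding remark in round $t_j$. This gives
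$$n\lambda^2\|U_j\|^2\le n\lambda^2\prod_{q=1}^{d-1}H_{t_j-q}\le b_{t_j}/2\le b_{\ell_j}/2 .$$
The outer inequality is trivial if $t_j=-\infty$. Also $t\le\min(\ell_j+d,k+1)\le b_{\ell_j}/2$. Thus (5.2) gives $I_j\le b_{\ell_j}$, and (5.1) proves the claim.

In round $k+1$, the output $(x_1,\dots,x_d)$ therefore satisfies
$$\lambda^2\prod_j\langle u_j,x_j\rangle^2\le\lambda^2H_k\prod_{q=1}^{d-1}H_{k-q}\le H_k^2/n .$$
Consequently, on $\Omega$,
$$f(x_1,\dots,x_d)\le\sigma_1(\mathcal G)+H_k/\sqrt n.\tag{5.5}$$

*Choice of the parameters.* Let $K=4d/\delta$. For part 1, put $A=n^{1/(D_k-1)}\ge8$, $D_{1-d}=1$ and $\ell_+=\max(\ell,0)$. Choose
$$b_\ell=2d\,A^{D_\ell-1}4^{-\ell_+},\qquad K_\ell=K2^{\ell_+},\qquad\lambda^2=\frac{A^{d-2}}{16\,n\,(2dK)^{d-1}}.$$
For $\ell\ge1$ we have $D_\ell\ge D_{\ell-1}+1$, so $b_\ell\ge2b_{\ell-1}$. This gives monotonicity and the first condition in (5.3). Since $\sum_{q=1}^{d-1}(\ell-q)_+\ge2\ell-3$,
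$$\prod_{q=1}^{d-1}H_{\ell-q}\le8\,(2dK)^{d-1}A^{D_\ell-d+1}4^{-\ell}.$$
This gives the second condition. Moreover $H_k\le2dKn$. By (2.1), $\lambda n^{d/2}=c\sqrt n/\rho$ with $\rho=r_k$.

For part 2 we may assume $k\le n$. Choose
$$b_\ell=4k,\qquad K_\ell=K,\qquad\lambda^2=\frac{2k}{n\,(4kK)^{d-1}}.$$
Then (5.3) holds and $H_k\le4Kn$. Here $\lambda n^{d/2}=c\sqrt n/\rho$ with $\rho=(k/n)^{(d-2)/2}$.

In both cases $\mathbb P(\Omega)\ge1-\delta/2$. By (F1) and (F3), with probability at least $1-\delta/2$ we have $\sigma_1(\mathcal G)\le C\sqrt n$ and $\prod_j\|u_j\|\ge c'n^{d/2}$. On the intersection of these events, (5.5) bounds the value by $C'\sqrt n$, whereas
$$\sigma_1(\mathcal T)\ge\lambda\prod_j\|u_j\|-\sigma_1(\mathcal G)\ge(cc'/\rho-C)\sqrt n .$$
If $\rho\le cc'/(2C)$, the value is thus at most $C''\rho\,\sigma_1(\mathcal T)$. For larger $\rho$ this bound is trivial. Averaging over the internal randomness and applying Fubini's theorem yields a fixed nonzero tensor with the required property. ∎

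Theorems 5 and 9 show that ALS is optimal up to a constant for every budget $k$ with $8^{D_k-1}\le n$. In particular, every method needs a number of contractions of order at least $\log\log n$ to attain the ratio $n^{-(d-2)/2}$. For larger budgets we have $r_k\ge(8n)^{-(d-2)/2}$, so no method improves on ALS by more than a factor of order $k^{(d-2)/2}$.

This comparison counts contractions rather than arithmetic operations. An implementation of ASVD may form a slice once and then multiply by it cheaply.

## 6 Conclusions

We have determined, up to constants, the worst-case ratios of randomly started ALS, ASVD and MASVD after any number of steps, when the longest modes are updated first. For cubical tensors, ALS reaches the ratio of ASVD in $O(\log\log n)$ steps, and for small budgets no inner–outer scheme makes better worst-case use of its contractions. For three-mode tensors with $m_1\ge m_2\ge m_3$, ASVD is better than ALS by a factor of order $(m_2/m_3)^{(3-\sqrt5)/4}$.

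We have not determined the exact ratio of MALS, or the optimal ratio of contraction methods in rectangular formats.

## Appendix: Adaptive Gaussian measurements

The following lemma combines the usual Gaussian conditioning argument [1, 2] with Doob's inequality. The proof is included for completeness.

**Lemma 10.** *Let $Z$ be a standard Gaussian vector in a Euclidean space, and let $\Pi$ be a fixed orthogonal projection. Let $\{0\}=S_0\subset S_1\subset\dots\subset S_Q$ be random subspaces such that $S_{q+1}$ is a measurable function of $P_{S_0}Z,\dots,P_{S_q}Z$. Put $\mu_q=\Pi P_{S_q}Z$ and $I_q=\operatorname{tr}(\Pi P_{S_q})$. Then, for all $b,K>0$,*
$$\mathbb P\big(I_q\le b\text{ and }\|\mu_q\|^2>Kb\text{ for some }q\big)\le1/K .$$

**Proof.** Let $\mathcal F_q$ be generated by $P_{S_0}Z,\dots,P_{S_q}Z$. Given $\mathcal F_q$, the vector $Z-P_{S_q}Z$ is standard Gaussian on $S_q^\perp$. This follows by induction, because $W=S_{q+1}\cap S_q^\perp$ is determined by $\mathcal F_q$, and orthogonal components of a standard Gaussian vector are independent.

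The increment $\mu_{q+1}-\mu_q=\Pi P_WZ$ therefore has conditional mean zero. Its conditional expected squared norm is $\operatorname{tr}(\Pi P_W)=I_{q+1}-I_q$. Hence $\|\mu_q\|^2-I_q$ is a martingale, and $I_q$ is predictable and nondecreasing.

Let $\theta$ be the last $q$ with $I_q\le b$. By predictability, $\theta$ is a stopping time, so
$$\mathbb E\|\mu_\theta\|^2=\mathbb EI_\theta\le b .$$
Doob's maximal inequality, applied to the submartingale $\|\mu_{\min(q,\theta)}\|^2$, gives the assertion. ∎
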